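# The Optimal Number of Measurement Vectors for Joint Support Recovery at Low SNR, and the Price of Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the positions of the $L$ nonzero rows of a deterministic $N\times d$ matrix, measured through a matrix with unit-norm columns in Gaussian noise of variance $\sigma^2$. Let $P$ be the empirical covariance of the nonzero rows, and put $d_*=\sigma^2\ln N/\min_i[P^2(P+\sigma^2I)^{-1}]_{ii}$. Suppose that $L\le N/2$ and $\operatorname{tr}P(P+\sigma^2I)^{-1}\le\ln N$; the second condition holds for every $P$ once the noise is strong enough. We prove that order $d_*$ measurement vectors are necessary and sufficient. Necessity holds for all matrices and decoders, even if $P$ is known up to the signs and order of the rows. Sufficiency holds for a randomized matrix with $O(L\ln(eN/L))$ rows and a polynomial-time decoder, neither of which depends on $P$. In the low-SNR limit, with $\ln N\ll L=N^{o(1)}$, the best constant valid for all signals is exactly $8$. The matrix that attains it is deliberately coherent, and this cannot be avoided. In the same limit, matrices with mutual coherence at most $L^{-1/2}$, or with the restricted isometry property, need order $\sqrt{L/\ln N}$ times more vectors on some signals, whatever the decoder.

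## I. Introduction

Channel estimation, activity detection and source localization all lead to the multiple measurement vectors (MMV) model
$$Y=\Phi C+Z.\tag{1}$$
Here $\Phi\in\mathbb R^{M\times N}$ has unit-norm columns $\phi_j$, the signal $C\in\mathbb R^{N\times d}$ has $L$ nonzero rows indexed by $\Omega$, and $Z$ is noise of level $\sigma$. The successful recovery probability (SRP) $P_s$ is the probability that a decoder returns exactly $\Omega$.

A standard decoder is simultaneous orthogonal matching pursuit (SOMP) [2]. Let $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ be the mutual coherence, and let $C_{\min}$ be the smallest norm of a nonzero row. For $\mu<1/(2L-1)$, Zhang and Kim [1] proved that SOMP succeeds if
$$C_{\min}>\frac{2\|Z\|_2}{1-(2L-1)\mu}.\tag{2}$$
They asked which condition on a deterministic $C$, and how many vectors $d$, guarantee a prescribed SRP under random noise. For Gaussian noise and large $d$, we have $\|Z\|_2\approx\sigma\sqrt d$. Hence (2) gives no answer when the power $C_{\min}^2/d$ is below $4\sigma^2$. The analysis of SOMP in [3] also has a floor on the signal-to-noise ratio (SNR).

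The fundamental limits are known in special cases. Jin and Rao [4] found the sharp number of Gaussian measurements for every signal when $L$ and $d$ are fixed. The works [5], [6] treat uncorrelated random sources. For orthonormal $\Phi$, the worst case over signals with per-row SNR at least $s$ requires order $(s^{-1}+s^{-2})\ln N$ vectors [7], [8]; this worst case gains nothing from correlation between the rows. Subspace methods [9] use the rank of $C$, but they need an accurate estimate of the signal subspace. For $\Phi=I$ and $C$ of rank one, the problem is sparse principal component analysis (PCA) [10]. There correlation helps, but the gain is believed to be out of reach of efficient algorithms [11].

Three questions remain. How many vectors does a given correlation structure require? Can one efficient method attain that number without knowing the structure? Is an incoherent matrix the right choice? Our answers use the quantities
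$$P=\frac{C_\Omega C_\Omega^T}{d},\qquad d_*=\frac{\sigma^2\ln N}{\min_i[P^2(P+\sigma^2I)^{-1}]_{ii}},\qquad r=\operatorname{tr}P(P+\sigma^2I)^{-1}.\tag{3}$$
The effective rank $r$ is at most $\min\{\operatorname{rank}P,\ \operatorname{tr}P/\sigma^2\}$. At low SNR,
$$d_*\approx\frac{\sigma^4\ln N}{\min_i\sum_jP_{ij}^2}.$$
Thus the difficulty of finding a source depends on its whole row of the covariance, and not only on its power $P_{ii}$.

The contributions are as follows.

- **A law for every covariance.** If $r\le\ln N$ and $L\le N/2$, order $d_*$ vectors are necessary and sufficient under Gaussian noise (Corollary 1). The converse covers all unit-norm matrices and all decoders. The achievability uses a randomized matrix and a polynomial-time decoder. It extends to sub-Gaussian noise that is independent between two blocks of measurements.
- **The sharp constant.** In the low-SNR limit, with $\ln N\ll L=N^{o(1)}$, about $8d_*$ vectors suffice for each signal. No matrix and decoder achieve a smaller constant for all signals (Corollary 2).
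- **The price of incoherence.** In the low-SNR limit, matrices of root-mean-square coherence at most $\bar\mu$ need order $d_*/\sqrt{(\bar\mu^2+1/L)\ln N}$ vectors on some signals (Corollary 3). The matrices covered by (2) therefore lose a factor of order $\sqrt{L/\ln N}$.

### A. Paper Organization and Notation

Section II describes the scheme and the earlier ideas it draws on. Section III collects known tools. Section IV proves the recovery guarantee, and Section V proves the converses. Sections VI and VII give examples and conclusions.

*Notation:* The $i$th row of $C$ is $c_i^T$. For a signal matrix, $C_S$ denotes the rows indexed by $S$. For a measurement matrix, $\Phi_S$ denotes the columns indexed by $S$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The restricted isometry constant $\delta_k(A)$ is the largest value of $\|A_S^TA_S-I\|_2$ over $|S|\le k$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$. In all proofs we rescale so that $\sigma=1$.

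## II. Background

### A. Schemes and Signal Parameters

A *scheme* consists of a measurement matrix and a decoder. The matrix has unit-norm columns and any number of rows. It may be random, independently of $C$ and $Z$. The decoder knows $\Phi$, $L$ and $\sigma$. For a fixed signal, $P_s(C)$ is taken over the matrix and the noise.

Put $\Sigma=C^TC$ and $g(x)=x/(x+d\sigma^2)$. The singular value decomposition of $C$ gives
$$\Lambda(C):=\sigma^{-2}\min_{i\in\Omega}c_i^Tg(\Sigma)c_i=\frac{d}{d_*}\ln N,\qquad r(C)=\operatorname{tr}g(\Sigma).\tag{4}$$
We state most results in terms of $\Lambda$. For example, $\Lambda\ge8\ln N$ means $d\ge8d_*$.

### B. The Reference-Aided Algorithm

Let $A$ be a matrix with $N$ unit-norm columns and small $\delta_{3L}(A)$. Let $\Psi\in\mathbb R^{p\times N}$ have independent, equiprobable entries $\pm1/\sqrt p$. We use
$$\Phi=\frac1{\sqrt2}\begin{bmatrix}A\\ \Psi\end{bmatrix},\qquad Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix},\qquad Z=\begin{bmatrix}Z_1\\Z_2\end{bmatrix}.\tag{5}$$
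The columns of $\Phi$ have unit norm. Each column spends half of its energy on the same $p$ *reference* rows, where $p$ is typically logarithmic.

**Algorithm 1** (parameter $q\ge p$).

1. If $d\le q$, set $V=I_d$. Otherwise let the columns of $V$ be an orthonormal basis of the row space of $Y_2$.
2. Set $Y'=\sqrt2\,Y_1V$ and $X^{(0)}=0$.
3. For $\lceil\log_2(2+\|Y\|_F/\sigma)\rceil$ iterations, set
$$X^{(l+1)}=H_L\big(X^{(l)}+A^T(Y'-AX^{(l)})\big),\tag{6}$$
where $H_L$ keeps the $L$ rows of largest norm and zeroes the others.
4. Output the indices kept in the last iteration.

Steps 1 and 2 cost $O(Mdq)$ operations, and each iteration costs $O(MNq)$.

### C. Motivations

A heuristic explains the design. At low SNR, $Y_1Y_2^T$ equals $\frac d2A_\Omega P\Psi_\Omega^T$ plus zero-mean entries of size about $\sigma^2\sqrt d$. The random block $\Psi$ shortens each row of $P$ from $L$ entries to $p$ entries and nearly preserves its norm. Source $i$ therefore appears with amplitude about $\frac d2(\sum_jP_{ij}^2)^{1/2}$ in a space of small dimension. This exceeds the largest noise amplitude, $\sigma^2\sqrt{2d\ln N}$, when $d>8d_*$. An incoherent matrix leaves the same information spread over $L$ noisy dimensions.

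Several ingredients have precedents.

- For orthonormal steering vectors, the matrix $P^2(P+\sigma^2I)^{-1}$ appears in the stochastic Cramér–Rao bound for direction finding [12].
- Spending half of the energy on training at low SNR is familiar from [13].
- Correlating two subarrays with independent noise is used in [14], and reducing the number of vectors before sparse recovery is used in [15].
- Expectations of random projections like the one in Lemma 4 are computed in [16].
- Structured measurements are used in [17] to make sparse and low-rank estimation tractable.
- The iteration (6) is simultaneous iterative hard thresholding [18].

To our knowledge, the law (3), its sharp constant and the necessity of coherence are new.

## III. Preliminaries

A random vector or matrix $\Theta$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle\Theta,F\rangle}\le e^{\sigma^2\|F\|_F^2/2}$ for all fixed $F$. Its entries need not be independent. The matrix $\sqrt p\,\Psi$ is $1$-sub-Gaussian.

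**Lemma 1.** Let $z$ be a $1$-sub-Gaussian vector and $\Theta$ a $1$-sub-Gaussian matrix with $k$ rows. Let $F$ be fixed, $t>0$ and $0<\beta<1$. Each of the following holds with probability at least $1-e^{-t}$:
$$\|F^Tz\|\le\|F\|_F+\sqrt{2t}\,\|F\|_2,\tag{7}$$
$$\|\Theta F\|_2\le\frac{\|F\|_F+\sqrt{2t+2k\ln(3/\beta)}\,\|F\|_2}{1-\beta}.\tag{8}$$

*Proof:* Inequality (7) follows from the main theorem of [19]. For (8), apply (7) to $z=\Theta^Tu$ for each $u$ in a $\beta$-net of the unit sphere with at most $(3/\beta)^k$ points. ∎

**Lemma 2** ([20, Theorem 4.6.1]). There is an absolute constant $K_0$ with the following property. For a fixed subspace of dimension at most $k$, with probability at least $1-2e^{-t}$, every $x$ in the subspace satisfies $\|\Psi x\|\ge(1-K_0\sqrt{(k+t)/p})\|x\|$.

A *GOE matrix* is symmetric, with independent centered Gaussian entries on and above the diagonal. The variance is $2$ on the diagonal and $1$ above it. Its law is invariant under orthogonal conjugation.

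**Lemma 3.** Fix $N$. Let $Y\in\mathbb R^{N\times d}$ have independent $\mathcal N(0,I+F/\sqrt d)$ columns, where $F\succeq0$. As $d\to\infty$, the matrix $(YY^T-dI)/\sqrt d$ converges in total variation to $F+\Xi$, where $\Xi$ is GOE. The convergence is uniform over bounded sets of $F$.

*Proof:* The case $F=0$ is in [21]; call that matrix $W_d^0$. In general the matrix has the law of $F+T_dW_d^0T_d$, where $T_d=(I+F/\sqrt d)^{1/2}\to I$. ∎

We use two more standard facts. The first is Fano's inequality. Suppose that $J$ is uniform on $n$ values and the observation has law $Q_j$ given $J=j$. Then for any law $Q$ and any estimator,
$$\Pr(\widehat J=J)\le\frac{\mathbb E\,D(Q_J\|Q)+\ln2}{\ln n}.\tag{9}$$
We apply (9) conditionally on side information and then average.

The second is the Gaussian logarithmic Sobolev inequality [22]. If $y=\theta+z$, with $\theta$ bounded and $z\sim\mathcal N(0,I)$ independent of $\theta$, then
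$$D\big(\operatorname{Law}(y)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\mathbb E\big\|\mathbb E[\theta\mid y]\big\|^2.\tag{10}$$
This form follows because $\mathbb E[\theta\mid y]$ is the gradient of the log-likelihood ratio.

## IV. Guarantee of Recovery Under Sub-Gaussian Noise

Throughout this section, $\Psi$, $Z_1$ and $Z_2$ are mutually independent, and $Z_1$ and $Z_2$ are $\sigma$-sub-Gaussian.

### A. Energy Retained by the Reference Rows

Let $\Pi$ be the orthogonal projector onto the row space of $Y_2$. At low SNR this space consists mostly of noise. The next lemma shows that it still retains enough of each row. No spectral gap is needed.

**Lemma 4.** For each $\eta\in(0,1)$ there is $K_1\ge1$ with the following property. Suppose that $t\ge1$, $p\ge K_1(r(C)+t)$ and $d\ge K_1p$. Then each fixed $c\in\mathbb R^d$ satisfies
$$\|\Pi c\|^2\ge\frac{1-\eta}2\,c^Tg(\Sigma)c$$
with probability at least $1-5e^{-t}$.

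*Proof:* Choose $\beta\in(0,1/3)$ so that $\theta:=\big(\frac{1+7\beta}{1-2\beta}\big)^2\le\frac1{1-\eta}$. Below, $K_1$ is large in terms of $\beta$, and $r=r(C)$.

Let $\Pi_1$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\beta^2d$, and let $\Pi_0=I-\Pi_1$. From $r=\operatorname{tr}g(\Sigma)$ we get
$$\operatorname{rank}\Pi_1\le2r/\beta^2,\qquad\|C\Pi_0\|_2\le\beta\sqrt d,\qquad\|C\Pi_0\|_F^2\le2dr.$$
Let $\mathcal H$ be the span of $c$ and the range of $\Pi_1$. Its dimension $k$ is at most $1+2r/\beta^2$.

We first bound $Y_2$ from below on $\mathcal H$. Condition on $Z_2$, and let $U$ and $U'$ be orthonormal bases of $Z_2\mathcal H$ and $C\mathcal H$. By Lemma 2, $\|\Psi x\|\ge(1-\beta)\|x\|$ on $C\mathcal H$. By (8) with net radius $1/2$,
$$\|U^T\Psi U'\|_2\le\frac2{\sqrt p}\big(\sqrt k+\sqrt{2t+2k\ln6}\big)\le\beta.$$
The projector $I-UU^T$ annihilates $Z_2y$ for every $y\in\mathcal H$. Therefore
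$$\|Y_2y\|\ge\frac1{\sqrt2}\|(I-UU^T)\Psi Cy\|\ge\frac{1-2\beta}{\sqrt2}\|Cy\|\qquad(y\in\mathcal H).\tag{11}$$

We next bound $Y_2\Pi_0$ from above. Two more applications of (8) give
$$\|\Psi C\Pi_0\|_2\le\frac2{\sqrt p}\Big(\sqrt{2dr}+\beta\sqrt{d(2t+2p\ln6)}\Big)\le5\beta\sqrt d,$$
$$\|Z_2\|_2\le\frac{\sqrt d+\sqrt{2t+2p\ln(3/\beta)}}{1-\beta}\le(1+3\beta)\sqrt d.$$
Hence
$$\|Y_2\Pi_0\|_2\le(1+7\beta)\sqrt d.\tag{12}$$
The four events used so far fail with total probability at most $5e^{-t}$.

Put $h=\Pi c$ and $y=c-\Pi_1h$, so that $y\in\mathcal H$. Since $Y_2c=Y_2h$, we have $Y_2y=Y_2\Pi_0h$. Then (11) and (12) give $\|Cy\|^2\le2\theta d\|\Pi_0h\|^2$. Consequently,
$$c^Tg(\Sigma)c=\min_{y'}\Big\{\|c-y'\|^2+\frac{\|Cy'\|^2}d\Big\}\le\|\Pi_1h\|^2+2\theta\|\Pi_0h\|^2\le2\theta\|h\|^2.$$
This proves the lemma. ∎

### B. Exact Recovery by Thresholding

**Lemma 5.** Let $Y'=A\widetilde C+\widetilde Z$, where $\widetilde C$ has row support $\Omega$ and $A_\Omega^T\widetilde Z=0$. Write $a_j$ for the columns of $A$. Suppose that for some $\eta\in(0,1)$,
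$$\delta_{3L}(A)\le\eta/6,\qquad\max_j\|\widetilde Z^Ta_j\|\le(1-\eta)\widetilde C_{\min}.$$
Then the iterates (6) satisfy $\|X^{(l)}-\widetilde C\|_F\le2^{-l}\|\widetilde C\|_F$.

*Proof:* The argument of $H_L$ in (6) is
$$B=\widetilde C+\Delta+A^T\widetilde Z,\qquad\Delta=(I-A^TA)(X^{(l)}-\widetilde C).$$
Let $S$ be the set kept by $H_L$. Put $T=\Omega\setminus S$ and $U=S\setminus\Omega$, so that $|T|=|U|$. The hypotheses give
$$b:=\|\Delta_{S\cup\Omega}\|_F\le\delta_{3L}\|X^{(l)}-\widetilde C\|_F,\qquad\|A_U^T\widetilde Z\|_F\le(1-\eta)\|\widetilde C_T\|_F.$$
Since $\|B_T\|_F\le\|B_U\|_F$, we obtain
$$\|\widetilde C_T\|_F\le\sqrt2\,b+(1-\eta)\|\widetilde C_T\|_F.$$
Thus $\|\widetilde C_T\|_F\le\sqrt2\,b/\eta$, and
$$\|X^{(l+1)}-\widetilde C\|_F\le\|\widetilde C_T\|_F+b+\|A_U^T\widetilde Z\|_F\le\frac{3b}\eta\le\frac12\|X^{(l)}-\widetilde C\|_F.$$
The claim follows by induction. ∎

### C. SRP Guarantee

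**Theorem 1.** For each $\varepsilon>0$ there are positive constants $\delta,K_1,K_2$ with the following property. Given $r_0\ge0$ and $\xi\in(0,1)$, set
$$t=\ln(7L/\xi),\qquad p=\lceil K_1(r_0+t)\rceil,\qquad q=K_1p.$$
Use the matrix (5) with $\delta_{3L}(A)\le\delta$, under the noise assumptions of this section. Then Algorithm 1 has $P_s(C)\ge1-\xi$ for each $C$ with $L$ nonzero rows such that
$$r(C)\le r_0,\qquad\Lambda(C)\ge(8+\varepsilon)\ln N+K_2(r_0+t).\tag{13}$$

*Proof:* Choose $\eta$ with $8(1+\eta)(1-\eta)^{-3}\le8+\varepsilon$. Set $\delta=\eta/6$, and take $K_1$ from Lemma 4. With probability at least $1-5Le^{-t}$,
$$\|V^Tc_i\|^2\ge(1-\eta)\Lambda/2\qquad(i\in\Omega).\tag{14}$$
For $d>q$, this is Lemma 4 with a union bound. For $d\le q$, it follows from $\|c_i\|^2\ge\Lambda$.

Condition on $V$. Then $Y'=ACV+Z'$, where $Z'=\sqrt2Z_1V$ is $\sqrt2$-sub-Gaussian and has at most $q$ columns. Define
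$$\widetilde C_\Omega=A_\Omega^\dagger Y'=C_\Omega V+A_\Omega^\dagger Z',\qquad\widetilde Z=(I-A_\Omega A_\Omega^\dagger)Z',$$
and set the other rows of $\widetilde C$ to zero. The rows of $A_\Omega^\dagger$ have norm at most $\sqrt2$.

Put $\omega=\sqrt q+\sqrt{2t}$. By (7) and (14), outside a further event of probability at most $(L+1)e^{-t}$,
$$\widetilde C_{\min}\ge\sqrt{(1-\eta)\Lambda/2}-2\omega,\qquad\max_j\|\widetilde Z^Ta_j\|\le2\sqrt{\ln N}+2\omega.$$
Lemma 5 therefore applies if
$$(1-\eta)^{3/2}\sqrt{\Lambda/2}\ge2\sqrt{\ln N}+4\omega.\tag{15}$$
The square of the right side is at most $4(1+\eta)\ln N+16(1+1/\eta)\omega^2$. Hence (13) implies (15) for a suitable $K_2$.

Finally, (15) gives $\widetilde C_{\min}>2$, and we also have $\|\widetilde C\|_F\le2\|Y\|_F$. The last iterate thus satisfies $\|X^{(l)}-\widetilde C\|_F<\widetilde C_{\min}$, so its support is $\Omega$. The total failure probability is at most $7Le^{-t}=\xi$. ∎

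**Remark 1.** A normalized random sign matrix with $O(\delta^{-2}L\ln(eN/L))$ rows is a valid $A$ with high probability [20, Ch. 10]. Any deterministic $A$ with $\mu(A)\le\delta/(3L)$ is also valid.

**Remark 2.** If $\mu(A)<1/(2L-1)$, one may run ordinary SOMP on $Y'$ instead of (6). Condition (2) then involves $\|Z'\|_2$, whose bound from (8) does not grow with $d$. For fixed $P$, the retained energy (14) grows linearly in $d$. The reference rows thus remove the SNR floor of (2) without any change to SOMP.

## V. Limits of Recovery Under Gaussian Noise

In this section the entries of $Z$ are independent $\mathcal N(0,\sigma^2)$, and $2\le L<N$.

### A. A Converse for Every Signal

Given $C$, let $\mathcal O(C)$ be the set of signals obtained by permuting its $N$ rows, changing their signs, and multiplying on the right by an orthogonal matrix. These signals have the same covariance up to signs and order. In particular they have the same $\Lambda$ and $r$.

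We first bound how well a receiver can learn the source waveforms.

**Lemma 6.** Let $d\ge2$ and $\sigma=1$. Suppose that $Y=XO+Z$, where $X$ is fixed and $O$ is a Haar orthogonal $d\times d$ matrix. Then for every $c\in\mathbb R^d$,
$$\mathbb E\big\|\mathbb E[O^Tc\mid Y]\big\|^2\le2c^Tg(X^TX)c+\frac{4\|c\|^2}d\operatorname{tr}g(X^TX).$$

*Proof:* Let $(\gamma_a,v_a)$, $a=1,\dots,d$, be orthonormal eigenpairs of $X^TX$, and put $o_a=O^Tv_a$. Observing $Y$ is equivalent to observing
$$y_a=\sqrt{\gamma_a}\,o_a+z_a,\qquad a=1,\dots,d,$$
where the $z_a$ are independent standard Gaussian vectors. Let $\hat o_a$ be the posterior mean of $o_a$, and put $m_a=\mathbb E\|\hat o_a\|^2$.

Negating the pair $(o_a,z_a)$ preserves the joint law. It negates $\hat o_a$ and fixes the other posterior means. Hence
$$\mathbb E\langle\hat o_a,o_b\rangle=\mathbb E\langle\hat o_a,\hat o_b\rangle=m_a\mathbf 1_{\{a=b\}}.$$
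The quantity to be bounded is therefore $\sum_a\langle c,v_a\rangle^2m_a$. By rotational equivariance, the conditional law of $\langle\hat o_a,o_b\rangle$ given $O$ does not depend on $O$. Thus $\mathbb E[\hat o_a\mid O]=m_ao_a$.

If $\gamma_a=0$, then $m_a=0$ by symmetry. Suppose $\gamma_a>0$. Fix a frame and an index $b\ne a$, and rotate the frame by an angle $\vartheta$ in the plane of $o_a$ and $o_b$. Under the rotated frame, the inner product of $\hat o_a$ with the original $o_b$ has mean $m_a\sin\vartheta$. Differentiating the Gaussian density at $\vartheta=0$ gives
$$m_a=\mathbb E\Big[\langle\hat o_a,o_b\rangle\big(\sqrt{\gamma_a}\langle z_a,o_b\rangle-\sqrt{\gamma_b}\langle z_b,o_a\rangle\big)\Big].$$
By Cauchy–Schwarz, $\mathbb E\langle\hat o_a,o_b\rangle^2\ge m_a^2/(\gamma_a+\gamma_b)$. Also $\mathbb E\langle\hat o_a,o_a\rangle^2\ge m_a^2$. Summing over $b$ yields
$$m_a\le\Big(1+\sum_{b\ne a}\frac1{\gamma_a+\gamma_b}\Big)^{-1}.$$

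Write $g_a=g(\gamma_a)$ and $\rho=\sum_bg_b$. Since $g$ is subadditive, $d/(\gamma_a+\gamma_b)\ge1/(g_a+g_b)-1$. It follows that
$$1+\sum_{b\ne a}\frac1{\gamma_a+\gamma_b}\ge\frac1d\sum_{b\ne a}\frac1{g_a+g_b}\ge\frac{(d-1)^2}{d\big((d-1)g_a+\rho\big)}.$$
Hence $m_a\le2g_a+4\rho/d$, which proves the lemma. ∎

**Theorem 2.** Let $d\ge2$, and let $C$ be any signal with $L$ nonzero rows. Write $\Lambda=\Lambda(C)$ and $r=r(C)$. Every scheme satisfies
$$\inf_{C'\in\mathcal O(C)}P_s(C')\le\frac{12\Lambda+8\sqrt{r\Lambda}+\ln2}{\ln(N-L+1)}.$$

*Proof:* Let $c$ be a row attaining the minimum in (4), and label the other nonzero rows $c_1,\dots,c_{L-1}$. Place $\zeta_jc_j$ at index $j$, where the $\zeta_j$ are independent random signs. Place $c$ at a uniform index $J\in\{L,\dots,N\}$. Finally multiply by a Haar matrix $O$. This random signal lies in $\mathcal O(C)$, and
$$Y=(X_\zeta+\phi_Jc^T)O+Z,\qquad X_\zeta=\sum_{j<L}\zeta_j\phi_jc_j^T.$$
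Reveal $\Phi$ and $\zeta$ to the decoder. Let $Q$ be the law of $X_\zeta O+Z$.

Consider two auxiliary observations with independent standard Gaussian noise,
$$Y_0=\sqrt2X_\zeta O+Z_0,\qquad y=\sqrt2O^Tc+z.$$
Let $Z''$ be a further independent standard Gaussian matrix. Then
$$\frac1{\sqrt2}\big(Y_0+\phi_jy^T+(I-\phi_j\phi_j^T)Z''\big)$$
has the law $Q_j$ of $Y$ given $J=j$. If $y$ is replaced by independent noise, the same matrix has law $Q$. By data processing, and by (10) applied conditionally on $Y_0$,
$$D(Q_j\|Q)\le\mathbb E\big\|\mathbb E[O^Tc\mid Y_0,y]\big\|^2.$$

Apply Lemma 6 to the stacked observation $(Y_0,y)$. Its signal has Gram matrix $\Sigma_\zeta=2X_\zeta^TX_\zeta+2cc^T$. Because the columns of $\Phi$ have unit norm, $\mathbb E_\zeta\Sigma_\zeta=2\Sigma$ for every $\Phi$. The function $g$ is operator concave, so
$$\mathbb E_\zeta\,g(\Sigma_\zeta)\preceq g(2\Sigma)\preceq2g(\Sigma).$$
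Therefore $\mathbb ED(Q_J\|Q)\le4\Lambda+8r\|c\|^2/d$.

The function $g$ is also operator monotone, and $\Sigma\succeq cc^T$. Thus $\Lambda\ge\|c\|^4/(\|c\|^2+d)$, which implies $\|c\|^2\le\Lambda+\sqrt{d\Lambda}$. Since $r\le d$, we get $r\|c\|^2/d\le\Lambda+\sqrt{r\Lambda}$. Inequality (9) completes the proof. ∎

**Corollary 1.** There is an absolute constant $K$ such that the following holds for $N\ge16$ and $L\le N/2$.

1. One polynomial-time scheme with $M=O(L\ln(eN/L))$ has $P_s(C)\ge1-1/N$ for each $C$ with $r(C)\le\ln N$ and $d\ge Kd_*$.
2. If $r(C)\le\ln N$ and $2\le d\le d_*/K$, every scheme has SRP below $1/2$ on some member of $\mathcal O(C)$.

*Proof:* For the first claim, apply Theorem 1 with $\varepsilon=1$, $r_0=\ln N$ and $\xi=1/N$, together with Remark 1. For the second, apply Theorem 2 with $\Lambda\le(\ln N)/K$. ∎

### B. The Sharp Constant and the Role of Coherence

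We now let $d\to\infty$ with the requirement on $\Lambda$ held fixed. We call this the *low-SNR limit*: for a fixed covariance, it corresponds to $\sigma\to\infty$ with $d/d_*$ fixed. Let $\mathcal C_d(\Lambda_0)$ be the class of signals with $L$ nonzero rows, $r(C)\le1$ and $\Lambda(C)\ge\Lambda_0$. For a sequence of schemes, one for each $d$, define
$$\pi(\Lambda_0)=\limsup_{d\to\infty}\ \inf_{C\in\mathcal C_d(\Lambda_0)}P_s(C).$$
We say that the schemes have *root-mean-square coherence at most $\bar\mu$* if, for all $d$,
$$\frac1{N(N-1)}\,\mathbb E\sum_{i\ne j}\langle\phi_i,\phi_j\rangle^2\le\bar\mu^2.$$
The value $\bar\mu=1$ imposes no restriction.

**Theorem 3.** Let $k=L-1$ and $\Lambda_1>\Lambda_0>0$. Every such sequence of schemes satisfies
$$\pi(\Lambda_0)\le\frac{\mathcal I+\ln2}{\Pr(\chi_k^2>k\Lambda_0/\Lambda_1)\,\ln(N-L+1)},$$
where
$$\mathcal I=\min\left\{\frac{\Lambda_1}8\cdot\frac Lk\Big(1+\frac{\Lambda_1}k\Big),\ \ \frac{\Lambda_1^2}4\Big(\frac1k+\bar\mu^2\Big)\right\}.\tag{16}$$

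*Proof:* The hard signal has one faint source that is correlated with $k$ stronger sources.

The component of $Y$ orthogonal to the columns of $\Phi$ is pure noise. After a rotation, and after adding or deleting noise rows, we may assume $M=N$. The matrices then lie in a compact set. Pass to a subsequence of $d$ that attains the limit superior and along which the laws of the matrices converge weakly. Let $\Phi$ have the limiting law. It satisfies the same coherence bound.

*Step 1: A Gaussian limit.* Choose a uniform $k$-subset $H$ and a uniform index $J\notin H$, and put $\Omega=H\cup\{J\}$. Independently, let $b\sim\mathcal N(0,(\Lambda_1/k)I_k)$ and let $\Gamma$ be a $k\times k$ GOE matrix. For positive parameters $\epsilon,\tau,\kappa$, set
$$B=\kappa I+\tau\Gamma,\qquad R=\begin{bmatrix}B&b\\b^T&\epsilon\end{bmatrix},$$
where the last coordinate corresponds to $J$. Let $\mathcal G$ be the event that $R\succ0$ and $\min_i[R^2]_{ii}>\Lambda_0$. For fixed $\epsilon$ and $\tau$,
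$$\liminf_{\kappa\to\infty}\Pr(\mathcal G)\ge\Pr(\|b\|^2>\Lambda_0)=\Pr(\chi_k^2>k\Lambda_0/\Lambda_1).\tag{17}$$

On $\mathcal G$, draw the columns of $C_\Omega$ independently from $\mathcal N(0,R/\sqrt d)$. Then $C_\Omega C_\Omega^T/\sqrt d\to R$ in probability. Hence $\Lambda(C)\to\min_i[R^2]_{ii}$ and $r(C)\to0$. So $C\in\mathcal C_d(\Lambda_0)$ with conditional probability tending to one.

Given the matrix, $H$, $J$ and $R$, the columns of $Y$ are independent and identically distributed centered Gaussian vectors. Thus $YY^T$ is sufficient. By Lemma 3, the limiting observation is
$$W=\Phi_\Omega R\Phi_\Omega^T+\Xi.\tag{18}$$
Model (18) makes sense outside $\mathcal G$ as well. Let $\pi_W$ be the largest probability of guessing $J$ from $(\Phi,H,W)$.

For fixed $R$, the convergence in Lemma 3 is uniform over the measurement matrix. Moreover, the optimal success probability in (18), given the matrix, is a bounded continuous function of that matrix. Dominated convergence and weak convergence now give
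$$\pi(\Lambda_0)\Pr(\mathcal G)\le\pi_W.\tag{19}$$

*Step 2: The stronger sources hide their own span.* Write $\phi_J=\Phi_H\alpha+\phi^\perp$, where $\alpha=\Phi_H^\dagger\phi_J$. Put $u=\Phi_Hb$. Then
$$\Phi_\Omega R\Phi_\Omega^T=\Phi_H(B+b\alpha^T+\alpha b^T)\Phi_H^T+u\phi^{\perp T}+\phi^\perp u^T+\epsilon\phi_J\phi_J^T.$$
For fixed $b$ and $\alpha$, the total variation distance between $B+b\alpha^T+\alpha b^T$ and $B$ tends to zero as $\tau\to\infty$, uniformly in $\kappa$. The effect of the last term on the law of $W$ vanishes as $\epsilon\to0$. By dominated convergence, we may therefore replace $W$ by
$$W'=\Phi_HB\Phi_H^T+u\phi^{\perp T}+\phi^\perp u^T+\Xi$$
with an arbitrarily small change in $\pi_W$, uniformly in $\kappa$.

In this model, reveal $B$ and subtract the first term. Put $w=\|\phi^\perp\|^2\le1$. Choose an orthonormal basis adapted to the span of $\Phi_H$ and to $\phi^\perp$. In this basis, what remains differs from a GOE matrix only by the Gaussian vector $\sqrt w\,u$, added to one off-diagonal column and its transpose. Its divergence from the GOE law is
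$$D_J=\frac12\sum_{a=1}^k\psi\Big(\frac{\Lambda_1w\gamma_a}k\Big),\qquad\psi(x)=x-\ln(1+x),\tag{20}$$
where the $\gamma_a$ are the eigenvalues of $\Phi_H^T\Phi_H$. By (9), (17) and (19), it suffices to prove $\mathbb ED_J\le\mathcal I$.

*Step 3: The coherence bound.* Since $\psi(x)\le x^2/2$,
$$\mathbb ED_J\le\frac{\Lambda_1^2}{4k^2}\,\mathbb E\|\Phi_H^T\Phi_H\|_F^2\le\frac{\Lambda_1^2}4\Big(\frac1k+\bar\mu^2\Big).$$

*Step 4: The bound for all matrices.* Condition on $\Phi$ and $\Omega$, so that $J$ is uniform in $\Omega$. Put
$$G=\Phi_\Omega^T\Phi_\Omega,\qquad\theta=k/\Lambda_1,\qquad x=\operatorname{tr}G^2(G+\theta I)^{-1}.$$
Using $\psi(y)\le y^2/(1+y)$, $w\le1$ and eigenvalue interlacing, we obtain
$$D_J\le\frac{\Lambda_1w}{2k}\sum_a\frac{\gamma_a^2}{\gamma_a+\theta}\le\frac{\Lambda_1wx}{2k}.\tag{21}$$

Let $\ell_j=[G(G+\theta I)^{-1}]_{jj}$. Since $G_{jj}=1$, Jensen's inequality gives $\ell_j\le1/(1+\theta)$. Since $\operatorname{tr}G=L$, we also have $\theta\sum_j\ell_j=L-x$. By the Schur complement formula,
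$$w\le\min_z\big\{\|\phi_J-\Phi_Hz\|^2+\theta\|z\|^2\big\}=\frac1{[(G+\theta I)^{-1}]_{JJ}}-\theta=\frac{\theta\ell_J}{1-\ell_J}\le(1+\theta)\ell_J.$$
The average of $w$ over $J$ is thus at most $(1+1/\theta)(L-x)/L$. Insert this in (21) and use $x(L-x)\le L^2/4$. The result is the first bound in (16). ∎

Step 4 explains the constant. The fraction $x/L$ of the column energy lies in shared directions and serves as a reference. Essentially only the remaining fraction identifies the column. The product of the two fractions is largest at the equal split used in (5).

**Corollary 2.** Let $N\to\infty$ with $L/\ln N\to\infty$ and $\ln L/\ln N\to0$. Fix $\varepsilon\in(0,1)$.

1. For every $d$, a polynomial-time scheme with $M=O_\varepsilon(L\ln N)$ has SRP $1-o(1)$ on $\mathcal C_d((8+\varepsilon)\ln N)$. The bound is uniform in $d$ and in the signal.
2. Every sequence of schemes has $\pi((8-\varepsilon)\ln N)\le1-\varepsilon/8+o(1)$.

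*Proof:* For the first claim, apply Theorem 1 with $\varepsilon/2$, $r_0=1$ and $\xi=1/L$. For the second, apply the first bound in (16) with $\Lambda_1=(1+k^{-1/4})\Lambda_0$. The chi-square probability then tends to one. ∎

The constant $8$ is the best one that is valid for the whole class. Particular covariances may allow a smaller constant, within the limit set by Theorem 2.

**Corollary 3.** Let $N,L\to\infty$ with $L\le N/2$. Schemes with root-mean-square coherence at most $\bar\mu$ have $\pi(\Lambda_0)\to0$ whenever
$$\Lambda_0=o\left(\sqrt{\frac{\ln N}{\bar\mu^2+1/L}}\right).$$
In particular, if the matrices satisfy $\mu\le L^{-1/2}$ or $\delta_L(\Phi)\le1$, then $\pi(\Lambda_0)\to0$ for $\Lambda_0=o(\sqrt{L\ln N})$.

*Proof:* Use the second bound in (16) with $\Lambda_1=2\Lambda_0$. If $\delta_L\le1$, then $\|\Phi_S^T\Phi_S-I\|_F^2\le L$ for every $L$-set $S$. Averaging over $S$ shows that we may take $\bar\mu^2=1/(L-1)$. ∎

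Consequently, when $L\gg\ln N$, any scheme that succeeds on the whole class with $O(d_*)$ vectors has root-mean-square coherence at least of order $1/\sqrt{\ln N}$.

### C. Effects of the Reference Length and the Effective Rank

The next proposition shows that Corollary 3 has the right order. It also shows that the restriction $r=O(\ln N)$ in Corollary 1 cannot be dropped. The decoder in its first part is not efficient.

**Proposition 1.** There is an absolute constant $K$ such that the following holds.

1. Use (5) with $\delta_{2L}(A)\le1/2$ and $p\ge K(r(C)+\ln N)$. Form $Y'$ as in Algorithm 1, with $q$ a suitable constant multiple of $p$. Output the $L$-set with the smallest least-squares residual. Then $P_s\ge1-2/N$ whenever $\Lambda(C)\ge K\sqrt{p\ln N}$.
2. Let $r_0$ be an integer with $1\le r_0\le\min\{L-1,d\}$, and let $\Lambda_0>0$. For every scheme there is a signal with $r(C)\le r_0$ and $\Lambda(C)\ge\Lambda_0$ such that
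$$P_s(C)\le\frac{2\Lambda_0^2/r_0+\ln2}{\ln(N-L+1)}.$$

*Proof:* 1) Apply Lemma 4 with $\eta=1/2$, $q=K_1p$ and $t=\ln(5LN)$. With probability at least $1-1/N$, every $i\in\Omega$ has $\|V^Tc_i\|^2\ge\Lambda/4$. Condition on such a $V$, and let $q'\le q$ be its number of columns.

Let $\Pi_S$ project onto the span of $A_S$. A candidate $S$ with $|\Omega\setminus S|=m\ge1$ loses to $\Omega$ if
$$\tfrac12\|(\Pi_{S\cup\Omega}-\Pi_S)Y'\|_F^2>\tfrac12\|(\Pi_{S\cup\Omega}-\Pi_\Omega)Y'\|_F^2.$$
Both sides are chi-square variables with $mq'$ degrees of freedom. The right side is central. The left side has noncentrality
$$\nu=\tfrac12\|(I-\Pi_S)ACV\|_F^2\ge m\Lambda/16.$$
By [23, Lemma 8.1], the left side exceeds $mq'+\nu-2\sqrt{(mq'+2\nu)x}$, and the right side is below $mq'+2\sqrt{mq'x}+2x$, each with probability at least $1-e^{-x}$. On these events, $S$ loses whenever $\nu\ge12(x+\sqrt{mq'x})$. For large $K$, this holds with $x=4m\ln N$. There are at most $N^{2m}$ candidates for each $m$, and $\sum_{m\ge1}2N^{-2m}\le1/N$.

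2) Let the first $L-1$ rows be fixed multiples of the first $r_0$ coordinate vectors, using each of these directions at least once. Give each row squared norm $\max\{d,2\Lambda_0\}$. At a uniform remaining index, place a row $c$ whose first $r_0$ entries are independent and equal to $\pm\sqrt{2\Lambda_0/r_0}$, and whose other entries vanish.

This signal has rank $r_0$, and $g(\Sigma)\succeq I/2$ on its row space. Hence $r(C)\le r_0$ and $\Lambda(C)\ge\Lambda_0$. Let $Q$ be the law of $Y$ with $c$ deleted, and let $c'$ be an independent copy of $c$. For every unit-norm column,
$$D(Q_j\|Q)\le\ln\mathbb E_Q\Big(\frac{dQ_j}{dQ}\Big)^2=\ln\mathbb Ee^{\langle c,c'\rangle}=r_0\ln\cosh\frac{2\Lambda_0}{r_0}\le\frac{2\Lambda_0^2}{r_0}.$$
Inequality (9) completes the proof. ∎

The matrix in the first part has $\bar\mu^2\le\frac14\big(\frac1p+\frac1{L-1}\big)$. For $K(1+\ln N)\le p\le L$, its guarantee therefore matches Corollary 3 up to a constant. For $L\le N/2$ and $\ln N\le r_0\le\min\{L-1,d\}$, the two parts show that the threshold for $\Lambda$ over all signals with $r\le r_0$ has order $\sqrt{r_0\ln N}$.

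## VI. Examples

### A. Groups of Fully Correlated Sources

Suppose that each source has power $s\sigma^2$. Let the sources form groups of size $m$, fully correlated within each group and uncorrelated across groups. Then
$$d_*=\Big(\frac1s+\frac1{ms^2}\Big)\ln N,\qquad r=\frac{Ls}{1+ms}.$$
For $m=1$ this is the order in [7], [8]. When $s\le1/m$ and $r\le\ln N$, the correlation reduces the required number of vectors by a factor of order $m$. Algorithm 1 obtains this gain without knowing the groups.

For $m=L$ and $\Phi=I$, the problem is sparse PCA. When $L\ll\sqrt N$ and $Ls\le1$, the known efficient methods need about $Ld_*$ vectors, up to logarithmic factors [10]. Theorem 1 is consistent with the hardness evidence in [11], because it uses a different measurement matrix.

### B. A Faint Echo

Consider one source and a fully correlated echo, with SNRs $s_2\ll s_1\le1$. Then
$$d_*=\frac{(1+s_1+s_2)\ln N}{s_2(s_1+s_2)}\asymp\frac{\ln N}{s_1s_2}.$$
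A guarantee that depends on the signal only through $C_{\min}$ must ask for order $s_2^{-2}\ln N$ vectors. This is too large by the unbounded factor $s_1/s_2$.

## VII. Conclusion

For every source covariance of effective rank at most $\ln N$, we have determined, up to an absolute constant, how many vectors exact joint support recovery requires under Gaussian noise. A polynomial-time scheme attains this number. In the low-SNR limit with $\ln N\ll L=N^{o(1)}$, the optimal uniform constant is $8$. It is attained by spending half of each column's energy on a short shared reference, and incoherent matrices miss it by an unbounded factor.

The scheme relies on two features of the setting. Energy is constrained per column, as it is for transmitted signature sequences. The reference block is random, so the guarantee holds for each fixed signal and not simultaneously for all signals. The sharp constant for polynomially large $L$, and a signal-by-signal law for $r\gg\ln N$, remain open.
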